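# INEXACT NEWTON REGULARIZATION WITH CONJUGATE GRADIENTS: THE SHARP LOSS CONSTANT FOR SMALL TOLERANCES AND A SQUARE DINI THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieder [*SIAM J. Numer. Anal.*, 43 (2005), pp. 604–622] proved the suboptimal rate $\delta^{(\kappa-\log_{1/\eta}\Lambda)/(1+\kappa)}$ for the inexact Newton method `REGINN` with conjugate gradients. Here $\kappa\le1$ is the source exponent and $\eta$ bounds the ratio of successive residuals. His argument needs only a tangential cone condition and a factorization $F'(x)=Q(x,\tilde x)F'(\tilde x)$ with $Q$ uniformly close to the identity. We show that under these two hypotheses the loss of order does occur for $\kappa=1$, even if the initial error is a singular vector. In the limit $\eta\to0$ the best possible constant is $\Lambda_*=(1+\tau^2/(\tau^2-1)^2)^{1/2}$, where $\tau>1$ is the safety factor in the tolerances. If, in addition, $\|I-Q(x,\tilde x)\|\le\phi(\|x-\tilde x\|)$ with a concave modulus of continuity $\phi$, then the rate $\sqrt\delta$ is locally guaranteed for $\kappa=1$ if and only if $\int_0^1\phi(h)^2\,dh/h<\infty$. This condition is also necessary for the usual linear inner iterations.

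**Key words.** nonlinear ill-posed problems, inexact Newton iteration, conjugate gradients, lower bounds, square Dini condition

**AMS subject classifications.** 65J20, 65J22

## 1. Introduction

We study the iterative regularization of an ill-posed equation

$$F(x)=y^\delta,\tag{1.1}$$

where $F:\mathsf D(F)\subset X\to Y$ is a continuously Fréchet differentiable map between real Hilbert spaces. The data satisfy $\|y-y^\delta\|\le\delta$ with $y=F(x^+)$ and a known $\delta>0$.

Rieder's algorithm `REGINN` [13] proceeds as follows. Given $x_n$, put

$$A_n=F'(x_n),\qquad b_n=y^\delta-F(x_n),\qquad d_n=\|b_n\|.$$

An inner iteration, started at zero, produces approximate solutions $s_{n,1},s_{n,2},\dots$ of $A_ns=b_n$. The first one satisfying

$$\|b_n-A_ns_{n,m}\|<\mu_nd_n\tag{1.2}$$

gives $x_{n+1}=x_n+s_{n,m}$. The numbers $\mu_n$ are called tolerances. The outer iteration ends at the first index $N=N(\delta)$ with $d_N\le R\delta$. Unless stated otherwise, the inner iteration is the conjugate gradient method for the normal equation (cg-method).

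Hanke [3] proved convergence of this scheme; see also Lechleiter and Rieder [10]. Rates were obtained by Rieder [15], following his work [14] on linear inner iterations. He assumes the factorization

$$F'(x)=Q(x,\tilde x)F'(\tilde x),\qquad\|I-Q(x,\tilde x)\|\le C_Q\|x-\tilde x\|\tag{1.3}$$

on a ball $B_\rho(x^+)$ (cf. [5]) and the source condition

$$x^+-x_0=|A|^\kappa w_*,\qquad A=F'(x^+),\quad|A|=(A^*A)^{1/2}.\tag{1.4}$$

For $\log_{1/\eta}\Lambda<\kappa\le1$ he obtains the local estimate

$$\|x^+-x_{N(\delta)}\|=\mathrm O\big(\delta^{(\kappa-\log_{1/\eta}\Lambda)/(1+\kappa)}\big).\tag{1.5}$$

Here $\eta$ bounds $d_{n+1}/d_n$, and $\Lambda$ bounds the growth of the source element in one Newton step. For $\kappa=1$ the constant $\Lambda$ of [15] is at least $28$.

The optimal exponent $\kappa/(1+\kappa)$ was later reached by Hanke [4] for the Levenberg–Marquardt scheme and by Jin [9] for four linear inner schemes. Both use that the nonlinearity fades near $x^+$ at a Lipschitz rate or, in [9, Theorem 2.2], at a Hölder rate. The proofs in [15], by contrast, use (1.3) only through the uniform bounds (2.1) below. To our knowledge it has remained open whether the loss in (1.5) is real under those bounds, and how much continuity of $Q$ removes it.

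We answer both questions. Let $\tau>1$ be the safety factor in Rieder's rule (2.3) for the tolerances, and define

$$\Lambda_*(\tau)=\sqrt{1+\frac{\tau^2}{(\tau^2-1)^2}}.\tag{1.6}$$

For instance, $\Lambda_*(2)\approx1.202$. Under (2.1) and with Rieder's parameters (2.2), (2.3) we prove the following.

* If $\Lambda<\Lambda_*(\tau)$ and $\eta$ is small, then (1.5) with $\kappa=1$ is false in general. In our example $F'$ is Lipschitz continuous and (1.4) holds for every $\kappa>0$ (Theorem 5.3).
* If $\Lambda>\Lambda_*(\tau)$ and $\eta$ is small, then `REGINN` converges locally, for every $\kappa\in\,]0,1]$, with exponent $\min\{\kappa/(1+\kappa),\,(1-\log_{1/\eta}\Lambda)/2\}$ (Theorem 4.2). Thus (1.6) is the exact constant for small $\eta$, and no positive lower threshold for $\kappa$ is needed.
* Suppose in addition that $\|I-Q(x,\tilde x)\|\le\phi(\|x-\tilde x\|)$ with a concave modulus of continuity $\phi$. For any $\eta<1$, the rate $\sqrt\delta$ is locally guaranteed at $\kappa=1$ exactly when $\int_0^1\phi(h)^2dh/h<\infty$ (Theorems 6.1 and 6.2). Necessity extends to the Landweber, implicit, Tikhonov–Phillips, and $\nu$-iterations ($\nu\ge1/2$).

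In particular, the loss disappears once the Lipschitz bound in (1.3) is used in full. Our examples satisfy (2.1) but not that bound.

Section 2 fixes the assumptions. Section 3 contains the estimates for the cg-method, including a version of an inequality of Nemirovskii and Plato with optimal constants. The upper bound is proved in section 4 and the matching example is built in section 5. Section 6 treats the square Dini condition. Two technical proofs are given in Appendices A and B.

## 2. Standing assumptions and decay of the residuals

Let $E(x,\tilde x)=F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)$. We assume that, for all $x,\tilde x\in B_\rho(x^+)\subset\mathsf D(F)$,

$$\begin{gathered}F'(x)=Q(x,\tilde x)F'(\tilde x),\qquad\|I-Q(x,\tilde x)\|\le2\omega,\\ \|E(x,\tilde x)\|\le\omega\,\|F(x)-F(\tilde x)\|,\end{gathered}\tag{2.1}$$

with $Q(x,\tilde x)\in\mathcal L(Y)$. If $C_Q\rho<1$, then (1.3) implies (2.1) with $\omega=C_Q\rho/(1-C_Q\rho)$; see [15, section 2].

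The parameters are those of [15, Theorem 4.5]:

$$\tau>1,\qquad0<\eta<1,\qquad0<\omega<\frac{\eta}{\eta+\tau+1},\qquad R\ge\frac{\tau(1+\omega)}{\eta-\omega(\eta+\tau+1)},\tag{2.2}$$

$$\tau\Big(\omega+\frac{(1+\omega)\delta}{d_n}\Big)\le\mu_n\le\eta-(1+\eta)\omega.\tag{2.3}$$

The interval in (2.3) is nonempty while $d_n>R\delta$. Since $\omega<1/3$, we have $\|Q\|\le2$ and $\|Q^{-1}\|\le3$.

Write $e_n=x^+-x_n$ and $\theta_n=\mu_nd_n$. If $x_n\in B_\rho(x^+)$, then (2.1) bounds both $\|Ae_n\|$ and $\|A_ne_n\|$ by $(1+\omega)(d_n+\delta)$. If also $d_n>R\delta$, then

$$\|b_n-A_ne_n\|\le(1+\omega)\delta+\omega d_n\le\theta_n/\tau.\tag{2.4}$$

The cg-residual norms decrease to the distance from $b_n$ to the range of $A_n$ [1, Chapter 7]. Hence (1.2) is met after finitely many steps. If $x_{n+1}$ lies in the ball as well, then $d_{n+1}\le\theta_n+\omega(d_n+d_{n+1})$, so that

$$d_{n+1}\le\eta d_n\qquad\text{and}\qquad d_{n+1}\le3\theta_n.\tag{2.5}$$

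These arguments are taken from [13, 15].

## 3. The method of conjugate gradients: Sharp estimates

Let $T\in\mathcal L(X,Y)$, $H=TT^*$, and $b\in Y$. We recall some facts from [1, Chapter 7]. Let $m\ge1$ not exceed the index at which the cg-method for $(T,b)$ terminates. Its $m$th iterate is $T^*z$ and its residual is $r=r_m$, where

$$z=q(H)b,\qquad r=p(H)b,\qquad p(\lambda)=1-\lambda q(\lambda)=\prod_{j=1}^m(1-\lambda/\lambda_j),$$

and $0<\lambda_1<\dots<\lambda_m$. The polynomial $p$ minimizes $\|f(H)b\|$ among all polynomials $f$ of degree at most $m$ with $f(0)=1$. Equivalently,

$$\langle r,f(H)b\rangle=f(0)\,\|r\|^2\qquad\text{whenever }\deg f\le m.\tag{3.1}$$

We put $r_0=b$ and $t=q(0)=\sum_j\lambda_j^{-1}$. The product formula gives

$$1-t\lambda\le p(\lambda)\le e^{-t\lambda},\qquad t-\tfrac12t^2\lambda\le q(\lambda)\le t\qquad(0\le\lambda\le1/t);\tag{3.2}$$

compare [8, Lemma 4.7].

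Following Nemirovskii [11] and Plato [12] (see [15, Appendix B]), we remove the smallest root of $p$. Set

$$\psi(\lambda)=\frac{p(\lambda)}{1-\lambda/\lambda_1},\qquad v=\psi(H)b,\qquad U=\big(t^2\|Hv\|^2+\|r\|^2\big)^{1/2}.$$

We will use $v$ as a test vector.

**Lemma 3.1.** *We have $\|r_{m-1}\|\le\|v\|\le U$. For every $s\ge0$,*

$$\Big(1+\frac{3s}t\Big)\big\langle(I+sH)^{-1}b,v\big\rangle\ge\frac{U^2+\|v\|^2}2\ge U\|v\|.\tag{3.3}$$

*Proof.* The bound $\|r_{m-1}\|\le\|v\|$ follows from minimality. Put $a=\|v-r\|$ and $k=t\lambda_1\ge1$. By (3.1), $v-r=Hv/\lambda_1$ is orthogonal to $r$. Therefore

$$\|v\|^2=a^2+\|r\|^2\le k^2a^2+\|r\|^2=U^2.$$

Let $h=\psi-p=\lambda\psi/\lambda_1$. The polynomial $h\cdot(h-\psi(\lambda_1))$ is the product of $p$ and a polynomial of degree at most $m$ that vanishes at zero. Hence (3.1) gives $a^2=\psi(\lambda_1)\langle b,v-r\rangle$. Since $0<\psi(\lambda_1)=\prod_{j\ge2}(1-\lambda_1/\lambda_j)\le e^{1-k}$, we obtain

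$$\langle b,v\rangle\ge e^{k-1}a^2+\|r\|^2.$$

By continuity it suffices to treat $s>0$. Put $G=(I+sH)^{-1}$ and $\sigma=s/t$. The polynomial $1-p(\lambda)/p(-1/s)$ is divisible by $1+s\lambda$, and $p(-1/s)\ge1+t/s$. Thus (3.1) yields

$$\langle b,(I-G)r\rangle=\frac{\langle r,(I-G)r\rangle}{p(-1/s)}\le\frac\sigma{1+\sigma}\|r\|^2,$$

that is, $\langle b,Gr\rangle\ge\|r\|^2/(1+\sigma)$. From $(1+s\lambda_1)Gv=v+s\lambda_1Gr$ we conclude that

$$\langle Gb,v\rangle\ge\frac{e^{k-1}}{1+\sigma k}\,a^2+\frac{\|r\|^2}{1+\sigma}.$$

Expansion in powers of $k-1\ge0$ shows that $(1+k^2)/2\le e^{k-1}$ and $k(1+k^2)/2\le3e^{k-1}$. Hence $(1+3\sigma)\langle Gb,v\rangle\ge\frac12(1+k^2)a^2+\|r\|^2$, which is (3.3). □

**Corollary 3.2.** *If $b=T|T|^\kappa x+\xi$ with $0\le\kappa\le1$, then*

$$\|r_{m-1}\|\le\|\xi\|+t^{-(1+\kappa)/2}\|x\|.\tag{3.4}$$

*Proof.* The interpolation inequality gives $\|H^{(1+\kappa)/2}v\|\le t^{-(1+\kappa)/2}U$. So $\langle b,v\rangle$ is at most $U$ times the right-hand side of (3.4). Now apply (3.3) with $s=0$. □

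This is [15, Corollary B.3] with $\Theta=a_\Theta=1$. Neither constant can be improved: equality holds for $m=1$ when $T|T|^\kappa x$ and $\xi$ are positive multiples of one singular vector and $T$ is injective.

The next two lemmas describe how the stopped cg-method changes a source element. Assume that $\theta>0$, $\tau>1$, and

$$b=Hw+\xi,\qquad\|\xi\|\le\theta/\tau,\qquad\|r_m\|\le\theta\le\|r_{m-1}\|.\tag{3.5}$$

The error $T^*w$ becomes $T^*w'$, where $w'=w-z$ satisfies

$$w'=p(H)w-q(H)\xi,\qquad Hw'=r-\xi,\qquad\|Hw'\|\le2\theta.\tag{3.6}$$

**Lemma 3.3.** *For $\tau>1$ and $\Lambda>\Lambda_*(\tau)$ there is an $s\in\,]0,1]$, depending only on $\tau$ and $\Lambda$, with the following property. Let (3.5) hold, and let $M>0$ satisfy $\|(I+sMH/\theta)^{-1}w\|\le M$. If $P$ is the spectral projection of $H$ for $[0,s\theta/M]$, then*

$$\|Pw'\|\le\Lambda M,\qquad\|(I-P)w'\|\le2M/s.$$

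The proof is in Appendix A. The mechanism is that, while the cg-method removes one part of $w$, it writes $-t\xi$ into the bottom of the spectrum. The amount written is at most about $\tau/(\tau^2-1)$ times the amount removed. The Cauchy–Schwarz inequality then gives (1.6).

**Lemma 3.4.** *Under (3.5) there is a $C$, depending only on $\tau$, such that*

$$\|w'\|+\|z\|\le C\|w\|,\qquad\langle w',z\rangle\ge-C\,\frac{\|\xi\|}\theta\,\|z\|\,\|w\|.$$

*Proof.* Corollary 3.2 with $\kappa=1$ gives $t\theta\le\tau\|w\|/(\tau-1)$. Splitting the spectrum at $1/t$ and using (3.2) and (3.6), we find $\|w'\|\le\|w\|+3t\theta$. This proves the first claim.

Let $f=(q-tp)/\lambda=tq-(t-q)/\lambda$ and $u=f(H)b$, so that $z=tr+Hu$. By (3.2), $0\le f\le tq$ on $[0,1/t]$. By (3.1), $\langle r,u\rangle\ge0$ and $Hu\perp r$; in particular, $\|Hu\|\le\|z\|$. Splitting at $1/t$ again gives $\|u\|\le2t\|z\|$. Now (3.6) implies

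$$\langle w',z\rangle=t\langle w',Hw'+\xi\rangle+\langle r-\xi,u\rangle\ge-t\|\xi\|\big(\|w'\|+2\|z\|\big).$$

Finally, $\|z\|\ge t\|r_{m-1}\|\ge t\theta$ by the minimality of $r_{m-1}$, applied to $q/t$. □

For $\xi=0$ the lemma gives $\|w'\|\le\|w\|$. This is the known error monotonicity of the conjugate residual method [6, 2].

## 4. Termination and convergence with rates

Assume (2.1)–(2.3) and (1.4) with $0<\kappa\le1$. We may suppose that $W=\|w_*\|>0$. Put

$$\beta=\frac{1-\kappa}{1+\kappa},\qquad K(h)=W^{1+\beta}h^{-\beta}.$$

### 4.1. Source elements of the iterates

We reduce to $\kappa=1$ by an approximate source condition; cf. [7]. For every $h>0$ we can write

$$e_0=A^*a(h)+f(h),\qquad\|a(h)\|\le K(h),\quad\|Af(h)\|\le h,\quad\|f(h)\|^2\le hK(h).\tag{4.1}$$

For $\kappa<1$, take for $f(h)$ the part of $e_0$ on which $|A|\le(h/W)^{1/(1+\kappa)}$, and use the polar decomposition of $A$. For $\kappa=1$, take $f=0$ and $a$ independent of $h$.

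Fix $\tau'\in\,]1,\tau[$ and $0<c\le(1/\tau'-1/\tau)/2$. Let $a_n$, $f_n$, $K_n$ be the values of $a$, $f$, $K$ at $h=c\,\omega d_n$. The following definitions apply while the iterates lie in $B_\rho(x^+)$ and $d_n>R\delta$. By (2.5), $K_n$ is then nondecreasing.

Put $Q_n=Q(x_n,x^+)$ and $H_n=A_nA_n^*$. Write the Newton step as $A_n^*z_n$, with $z_n$ as in section 3, and define

$$Z_n=\sum_{j<n}Q_j^*z_j,\qquad w_n=(Q_n^*)^{-1}(a_n-Z_n),\qquad w_n'=w_n-z_n.$$

Since $x_n-x_0=A^*Z_n$, we have

$$e_n=A_n^*w_n+f_n,\qquad e_{n+1}=A_n^*w_n'+f_n,\qquad Q_n^*w_n'=a_n-Z_{n+1}.\tag{4.2}$$

By (2.4), the vector $\xi_n=b_n-H_nw_n$ has norm at most $\theta_n/\tau+2c\theta_n\le\theta_n/\tau'$. Thus every Newton step satisfies (3.5) with $\tau'$ in place of $\tau$. Moreover, the bounds on $Q$ give

$$\|w_{n+1}-w_n'\|\le12\,\omega\|w_n'\|+6K_{n+1}.\tag{4.3}$$

**Lemma 4.1.** *Let $1<\Lambda<1/\eta$, $C_0\ge1$, $0<\rho'\le\rho$, and $x_0\in B_{\rho'}(x^+)$. Suppose that*

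$$\|w_n'\|\le C_0\sum_{j=0}^n\Lambda^{n-j}K_j\tag{4.4}$$

*whenever $x_0,\dots,x_n\in B_{\rho'}(x^+)$ and $d_0,\dots,d_n>R\delta$. If $Wd_0^\kappa$ is small enough in terms of $\rho',C_0,\Lambda,\eta,\omega,c,\kappa$, then `REGINN` terminates. Further, $\|e_n\|<\rho'\sigma^n$ for $n\le N$, with $\sigma<1$ independent of $\delta$, and*

$$\|e_N\|^2\le C\delta\big(\delta^{-\beta}+\|w_{N-1}'\|\big),\tag{4.5}$$

*where $w'_{-1}=0$ and $C$ is independent of $\delta$. If $\ell=\log_{1/\eta}\Lambda$ differs from $\beta$, then $\|e_N\|^2=\mathrm O(\delta^{1-\max\{\beta,\ell\}})$ as $\delta\to0$.*

*Proof.* By (3.6), $\|A_n^*w_n'\|^2\le2\theta_n\|w_n'\|$. Combining this with (4.1), (4.2), (4.4), and (2.5) gives

$$\|e_{n+1}\|^2\le Cd_n\sum_{j=0}^n\Lambda^{n-j}K_j\le C\,(Wd_0^\kappa)^{1+\beta}\sum_{j=0}^n(\Lambda\eta)^{n-j}\eta^{(1-\beta)j}.$$

The last sum decays geometrically. The bound on $\|e_n\|$ follows by induction, and (2.5) gives termination.

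For $N\ge1$ we have $\|Z_N\|\le K_{N-1}+2\|w_{N-1}'\|$ and $K_{N-1}\le C\delta^{-\beta}$, while $Z_0=0$. Take the inner product of $e_N=A^*(a(\delta)-Z_N)+f(\delta)$ with $e_N$. Since $\|Ae_N\|\le C\delta$, we get (4.5).

Finally, $d_{N-1-i}\ge\eta^{-i}\delta$ for $0\le i<N$. Hence

$$\|w_{N-1}'\|\le C\delta^{-\beta}\sum_{i<N}\eta^{(\beta-\ell)i}=\mathrm O\big(\delta^{-\max\{\beta,\ell\}}\big),$$

because $\eta^{1-N}\le d_0/\delta$. □

### 4.2. The upper bound

**Theorem 4.2.** *For $\tau>1$ and $\Lambda>\Lambda_*(\tau)$ there is an $\eta_0\in\,]0,1/\Lambda[$ with the following property. Assume (2.1)–(2.3) with $\eta\le\eta_0$. Let $x_0\in B_\rho(x^+)$ satisfy (1.4) with $0<\kappa\le1$, and let $\|w_*\|\,\|y-F(x_0)\|^\kappa$ be sufficiently small. Then, for all small $\delta$, `REGINN` is well defined and terminates, and*

$$\|x^+-x_{N(\delta)}\|=\mathrm O\Big(\delta^{\min\left\{\frac\kappa{1+\kappa},\ \frac{1-\log_{1/\eta}\Lambda}2\right\}}\Big).$$

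*Proof.* Choose $\tau'$, $\Lambda_1$, $\Lambda_2$ with $\Lambda_*(\tau')<\Lambda_1<\Lambda_2<\Lambda$. Take $s$ from Lemma 3.3 for $\tau'$ and $\Lambda_1$. Set

$$M_n=6\sum_{j=0}^n\Lambda_2^{n-j}K_j,\qquad G_n=(I+sM_nH_n/\theta_n)^{-1}.$$

We claim that $\|G_nw_n\|\le M_n$ as long as the iterates lie in the ball and $d_n>R\delta$. This is clear for $n=0$.

Assume the claim for $n$. Lemma 3.3 splits $w_n'$ into a part of norm at most $\Lambda_1M_n$ and a part $u$ of norm at most $2M_n/s$ on which $H_n>s\theta_n/M_n$. Thus $u=A_nx$ with $\|x\|^2\le M_n\|u\|^2/(s\theta_n)$. We have

$$\|u-A_{n+1}x\|\le2\omega\|u\|,\qquad\|G_{n+1}A_{n+1}\|^2\le\frac{\theta_{n+1}}{4sM_{n+1}},\qquad\theta_{n+1}\le3\eta\theta_n,$$

the last inequality by (2.3) and (2.5). Since $\omega\le\eta$ and $M_n\le M_{n+1}$, it follows that $\|G_{n+1}u\|\le(\sqrt\eta/s+2\eta)\|u\|$. With (4.3) we obtain

$$\|G_{n+1}w_{n+1}\|\le\Big[\Lambda_1+\frac2s\Big(\frac{\sqrt\eta}s+2\eta\Big)+12\eta\Big(\Lambda_1+\frac2s\Big)\Big]M_n+6K_{n+1}.$$

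Choose $\eta_0<1/\Lambda$ so small that the bracket is at most $\Lambda_2$. This proves the claim.

Lemma 3.3 now gives $\|w_n'\|\le(\Lambda_1+2/s)M_n$. So (4.4) holds with $\Lambda_2$ and also with $\Lambda$. For at least one of these two values $\ell\ne\beta$, and Lemma 4.1 applies. It remains to note that $(1-\beta)/2=\kappa/(1+\kappa)$. □

## 5. The loss of order: An example

Let $X=Y=\ell^2(\mathbb N_0)$, with unit vectors $u_0,u_1,\dots$ and right shift $S$. We take $x^+=0$ and $y^\delta=y=0$; these data are admissible for every $\delta>0$.

We will construct a sequence of cg-steps for a fixed diagonal operator $A$, with slightly perturbed right-hand sides. Then we build a map $F$ for which `REGINN` takes exactly these steps. The link is an elementary fact: for nonzero vectors $\hat b$ and $b$ there is a positive multiple $I+D$ of a unitary operator with

$$(I+D)\hat b=b,\qquad\|D\|=\|b-\hat b\|/\|\hat b\|.\tag{5.1}$$

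To see this, rotate in a plane containing both vectors and multiply by $\|b\|/\|\hat b\|$. The cg-methods for $((I+D)A,b)$ and $(A,\hat b)$ have the same iterates and the same relative residual norms.

**Lemma 5.1.** *Let $\|A\|\le1$, $0<\varepsilon\le1/4$, and $\varrho>0$. Let $x_n\in X$ satisfy $d_n=\|Ax_n\|>0$. Let $D_n,V_n\in\mathcal L(Y)$ and $B_n=V_nA$ satisfy*

$$\|V_n\|\le1,\qquad D_nV_n=D_n,\qquad\gamma_n:=\|D_n\|\le\gamma<1/3,\qquad\gamma_n\|B_n\|\to0.$$

*Suppose that the sets $\Omega_n=\{x:\|B_n(x-x_n)\|\le\varrho d_n\}$ do not contain $0$ and that*

$$\|A(x-\tilde x)\|\ge\varrho\max\{d_n,d_k\}\qquad(x\in\Omega_n,\ \tilde x\in\Omega_k,\ n\ne k).\tag{5.2}$$

*Then there is an $F\in C^1(X,Y)$ with*

$$F(0)=0,\qquad F'(0)=A,\qquad F(x_n)=Ax_n,\qquad F'(x_n)=(I+D_n)A,$$

*which satisfies (2.1) on all of $X$ for every $\omega\ge(1+3\varepsilon)\gamma/(1-3\gamma)$. Moreover, with $C$ depending only on $\varepsilon$ and $\varrho$,*

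$$\|I-Q(x,\tilde x)\|\le C\sup_n\gamma_n\min\{1,\|x-\tilde x\|/d_n\},\tag{5.3}$$

$$\|F'(x)-F'(\tilde x)\|\le C\,\|x-\tilde x\|\sup_n\gamma_n\|B_n\|^2/d_n.\tag{5.4}$$

The proof is in Appendix B.

For $0<\vartheta<1$ let $Au_j=\vartheta^{j/2}u_j$ and $H=A^2$, so that $HS=\vartheta SH$. The next lemma provides two cg-steps which shift a source element and multiply it by exactly $\Lambda_*$.

**Lemma 5.2.** *Let $\tau>1$ and $L=\Lambda_*(\tau)$. For small $\vartheta$ there are $b,w\in\ell^2$ such that the second cg-iterate $Az$ for $(A,b)$ satisfies $w-z=LSw$. As $\vartheta\to0$, both $b$ and $Hw$ tend to $-u_0/L$, and*

$$\frac{\|b-Hw\|}\vartheta\to\sqrt{1+\tau^2},\qquad\frac{\|r_1\|}\vartheta\to\tau\sqrt{1+\tau^2},\qquad\frac{\|r_2\|}\vartheta\to\tau.$$

*Proof.* Put $g=\tau/(\tau^2-1)$, so that $L^2-1=g^2$, and define

$$\zeta=-\tau g\sum_{j\ge2}L^{1-j}u_j,\qquad\Phi(x)=\sum_{j\ge0}L^{-j}\langle x,u_j\rangle.$$

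Summing the geometric series gives $\|\zeta\|=\tau$ and $\Phi(\tau^2u_1+\zeta)=(\tau^2-\tau/g)/L=1/L$. For $\alpha\in[-2/L,-1/(2L)]$ let

$$b=\alpha u_0+\vartheta(\tau^2u_1+\zeta),\qquad v=(b-Hb)/\vartheta.$$

As $\vartheta\to0$, uniformly in $\alpha$,

$$v\to\tau^2u_1+\zeta,\qquad Hb\to\alpha u_0,\qquad Hv/\vartheta\to\tau^2u_1.$$

By minimality, $r_1/\vartheta$ is the component of $v$ orthogonal to $Hb$. Likewise, $r_2/\vartheta$ is its component orthogonal to both $Hb$ and $Hv/\vartheta$. Hence $r_1/\vartheta\to\tau^2u_1+\zeta$, and

$$r_2/\vartheta=v-c_1Hb-c_2Hv/\vartheta\to\zeta,\qquad c_1\to0,\quad c_2\to1.$$

From $Hz=b-r_2$ we get

$$z=(1+\vartheta c_1)b+c_2v\to\alpha u_0+\tau^2u_1+\zeta.$$

Thus $\Phi(z)$ is continuous in $\alpha$ and tends uniformly to $\alpha+1/L$. By the intermediate value theorem we can choose $\alpha=\alpha(\vartheta)\to-1/L$ with $\Phi(z)=0$.

Now put $w=-\sum_{k\ge1}L^{-k}(S^*)^kz$. Comparing coordinates gives $w-LSw=z-\Phi(z)u_0=z$. The vector $w$ stays bounded and $\langle w,u_0\rangle=\langle z,u_0\rangle$, so $Hw\to-u_0/L$. Finally,

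$$(b-Hw)/\vartheta=r_2/\vartheta-LSHw\to\zeta+u_1.\qquad\square$$

**Theorem 5.3.** *Let $\tau>1$ and $1<\Lambda<\Lambda_*(\tau)$. For every sufficiently small $\eta$ there are an $\omega$ as in (2.2), a map $F:\ell^2\to\ell^2$, and an initial guess $x_0$ with the following properties.*

1. *$F$ satisfies (2.1) on all of $\ell^2$, and $F'$ is Lipschitz continuous.*
2. *$F'(x^+)$ is compact and injective, and $x^+-x_0$ is a multiple of one of its singular vectors. The norm of $x^+-x_0$ can be taken arbitrarily small.*
3. *For every $R$ and all tolerances allowed by (2.2) and (2.3), `REGINN` with $y^\delta=y$ satisfies*
$$\|x^+-x_{N(\delta)}\|\,\big/\,\delta^{(1-\log_{1/\eta}\Lambda)/2}\to\infty\qquad\text{as }\delta\to0.$$

*Proof. Parameters.* Choose $\tau<\tau_1<\tau_2$ with $L=\Lambda_*(\tau_2)>\Lambda$. Then choose $\nu\in\,]\tau_1/\tau_2,1[$ and $\varepsilon\in\,]0,1/4]$ with $(1+3\varepsilon)\nu<1$. Set

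$$\omega=\frac\eta{\tau_1+1},\qquad\vartheta=\frac{\nu\omega}{L\sqrt{1+\tau_2^2}}.$$

For small $\eta$ this $\omega$ obeys (2.2), and all tolerances allowed by (2.3) lie in $[\tau\omega,\tau_1\omega]$.

Apply Lemma 5.2 with $\tau_2$ in place of $\tau$, and put $\gamma=\|b-Hw\|/\|b\|$. Then $\gamma/\omega\to\nu$ as $\eta\to0$. So, for small $\eta$, we have $\gamma<1/3$ and

$$\frac{\|r_2\|}{\|b\|}<\omega,\qquad\frac{\|r_1\|}{\|b\|}>\tau_1\omega,\qquad\frac{(1+3\varepsilon)\gamma}{1-3\gamma}\le\omega.\tag{5.5}$$

*The iterates.* For $n\ge1$ put $w_n=(LS)^nw$ and $\hat b_n=(L\vartheta S)^nb$. Then $\|\hat b_n-Hw_n\|=\gamma\|\hat b_n\|$. Because $HS^n=\vartheta^nS^nH$, the cg-method for $(A,\hat b_n)$ has the same relative residual norms as that for $(A,b)$. By (5.5) it stops after two steps for every allowed tolerance. It returns $A(LS)^nz=A(w_n-w_{n+1})$.

For the initial step put

$$w_0=Mu_0,\qquad z_0=w_0-w_1,\qquad\hat b_0=\frac{\|Hz_0\|^2}{\langle z_0,Hz_0\rangle}\,z_0.$$

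The first cg-iterate for $(A,\hat b_0)$ is $Az_0$. As $M\to\infty$ we have $\hat b_0/M\to u_0$. For large $M$ the relative residual of this iterate is therefore below $\omega$, and $\|\hat b_0-Hw_0\|\le\gamma\|\hat b_0\|$.

Let $x_n=-Aw_n$. Then $d_0=M$ and $d_n=(L\vartheta)^n\|Hw\|$ for $n\ge1$. Taking $\eta$ small and then $M$ large, we ensure that $d_n\vartheta^{-n/2}$ is strictly decreasing and that $|\langle Ax_n,u_n\rangle|\ge d_n/2$.

*The map.* The space $Y_n=\overline{\operatorname{span}}\{u_j:j\ge n\}$ is invariant under $A$ and contains $w_n$ and $\hat b_n$. On $Y_n$ define $D_n$ by (5.1), so that $(I+D_n)\hat b_n=Hw_n$. On $Y_n^\perp$ put $D_n=0$. Let $V_nu_j=\min\{1,\vartheta^{(n-j)/2}\}u_j$ and $\varrho=1/8$. Then $D_nV_n=D_n$ and $\|B_n\|=\vartheta^{n/2}$. Also $0\notin\Omega_n$, since $\|B_nx_n\|=d_n$.

For $n<k$, $x\in\Omega_n$, and $\tilde x\in\Omega_k$ we have

$$|\langle Ax,u_n\rangle|\ge\tfrac38d_n,\qquad|\langle A\tilde x,u_n\rangle|\le\tfrac18\vartheta^{(n-k)/2}d_k\le\tfrac18d_n.$$

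This proves (5.2). By (5.5), Lemma 5.1 provides an $F$ satisfying (2.1). Its derivative is Lipschitz continuous by (5.4), because $\|B_n\|^2/d_n=\mathrm O(L^{-n})$.

At $x_n$ the inner iteration is applied to the pair $((I+D_n)A,(I+D_n)\hat b_n)$, and it stays in $Y_n$. It therefore returns $A(w_n-w_{n+1})=x_{n+1}-x_n$. Hence the $x_n$ are the iterates of `REGINN`.

*The error.* For $n\ge1$,

$$\|x_n\|=(L\sqrt\vartheta)^n\|Aw\|=c'\,d_n^{(1-\ell)/2},\qquad\ell=\frac{\log L}{\log(1/(L\vartheta))},$$

with $c'>0$ independent of $n$. Since $\vartheta$ is a fixed multiple of $\eta$ and $L>\Lambda$, we have $\log_{1/\eta}\Lambda<\ell<1$ for small $\eta$. For small $\delta$ we have $d_N=L\vartheta d_{N-1}>L\vartheta R\delta$, and assertion 3 follows.

Replacing $F$ by $hF(\cdot/h)$ and $x_0$ by $hx_0$ with $h>0$ preserves all assertions and makes the initial error as small as we wish. □

## 6. Order-optimality: The square Dini condition

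Let $\phi:[0,\infty[\,\to[0,\infty[$ be nondecreasing with $\phi(h)\to0$ as $h\to0$. We add to (2.1) the hypothesis

$$\|I-Q(x,\tilde x)\|\le\phi(\|x-\tilde x\|),\tag{6.1}$$

and we consider the condition

$$\int_0^1\phi(h)^2\,\frac{dh}h<\infty.\tag{6.2}$$

In this section $\eta$ need not be small.

### 6.1. Sufficiency

**Theorem 6.1.** *Assume (2.1)–(2.3), (6.1), and (1.4) with $0<\kappa\le1$. If $\kappa=1$, assume also (6.2). Let $\|x^+-x_0\|$ and $\|w_*\|\,\|y-F(x_0)\|^\kappa$ be sufficiently small in terms of $\tau,\eta,\omega,\rho,\kappa,\phi$. Then, for all small $\delta$, `REGINN` is well defined and terminates, and*

$$\|x^+-x_{N(\delta)}\|=\mathrm O\big(\delta^{\kappa/(1+\kappa)}\big).$$

*Proof.* We use the notation of section 4.1 with $\tau'$ fixed. Put $\phi_n=\phi(\|e_n\|)$. Integrating (6.1) along the segment from $x_n$ to $x^+$ gives $\|E(x^+,x_n)\|\le\phi_n\|A_ne_n\|$. Since $\theta_n\ge\omega d_n$, it follows that

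$$\epsilon_n:=\phi_n+\|\xi_n\|/\theta_n\le C(\phi_n+\delta/d_n+c).\tag{6.3}$$

The term $c$ comes from $f_n$ and is absent for $\kappa=1$. By Lemma 3.4 and $\|Q_nQ_n^*-I\|\le3\phi_n$,

$$\begin{aligned}\|Q_n^*w_n\|^2-\|Q_n^*w_n'\|^2&=\|Q_n^*z_n\|^2+2\langle Q_nQ_n^*w_n',z_n\rangle\\&\ge\tfrac19\|z_n\|^2-C\epsilon_n\|z_n\|\,\|w_n\|\ \ge\ -C\epsilon_n^2\|Q_n^*w_n\|^2.\end{aligned}$$

Hence

$$\|Q_n^*w_n'\|\le\exp(C\epsilon_n^2)\,\|Q_n^*w_n\|,\qquad Q_{n+1}^*w_{n+1}=Q_n^*w_n'+a_{n+1}-a_n.\tag{6.4}$$

The constants so far do not depend on $c$.

Before termination, (2.5) gives $\sum_n(\delta/d_n)^2\le1/(1-\eta^2)$. Therefore (6.3) and (6.4) imply (4.4) on $B_{\rho'}(x^+)$ with $\Lambda=\exp\big(C(\phi(\rho')^2+c^2)\big)$. Choose $\rho'$ and $c$ so small that $\ell=\log_{1/\eta}\Lambda<1$, and that $\ell<\beta$ if $\kappa<1$. Lemma 4.1 then settles the case $\kappa<1$.

For $\kappa=1$ the same lemma gives termination and $\|e_n\|<\rho'\sigma^n$. By (6.2) and (6.3), $\sum_{n<N}\epsilon_n^2$ is bounded independently of $\delta$. Since $a_n$ is now constant, (6.4) shows that $\|w_{N-1}'\|$ is bounded. The result follows from (4.5). □

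### 6.2. Necessity

For the lower bound we allow other inner iterations. For $\|T\|\le1$ let the $m$th iterate be $T^*g_m(TT^*)b$, with residual $r_m$ and $g_m(0)>0$. The functions $g_m$ may depend on $(T,b)$, but they must not change when one unitary operator is applied to both $T$ and $b$ from the left. We require the following.

* (S1) $r_m\to0$ if $b$ lies in the closure of the range of $T$.
* (S2) $g_m(0)/2\le g_m(\lambda)\le g_m(0)$ for $0\le\lambda\le1/g_m(0)$.
* (S3) $\|r_{m-1}\|\le C_S\big(\|b-Tx\|+g_m(0)^{-1/2}\|x\|\big)$ for all $x\in X$, with a fixed $C_S$.

For the cg-method, (S2) is (3.2) and (S3) is Corollary 3.2.

The Landweber, implicit, and Tikhonov–Phillips schemes have the residual functions $p_m=(1-\lambda)^m$, $(1+\lambda)^{-m}$, and $(1+m\lambda)^{-1}$, with $g_m(0)=m$. For these, (S1)–(S3) follow from $\max\{0,1-m\lambda\}\le p_m\le(1+m\lambda)^{-1}$ on $[0,1]$.

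The residual polynomials of the $\nu$-methods with $\nu\ge1/2$ have only positive roots, so (3.2) holds. On $[0,1]$ they satisfy $|p_m|\le1$ and $\sqrt\lambda\,|p_m|\le C/(m+1)$ [1, Chapter 6]. Markov's inequality gives $g_m(0)\le2m^2$, and (S1)–(S3) follow again.

**Theorem 6.2.** *Let $\phi(h)/h$ be nonincreasing and let (6.2) fail. Fix parameters as in (2.2), the constant tolerance $\mu=\eta-(1+\eta)\omega$, and an inner iteration satisfying (S1)–(S3). Then there are an $F\in C^1(\ell^2,\ell^2)$ satisfying (2.1) and (6.1) everywhere, and an $x_0$ satisfying (1.4) with $\kappa=1$, such that `REGINN` with $y^\delta=y$ gives*

$$\limsup_{\delta\to0}\|x^+-x_{N(\delta)}\|\big/\sqrt\delta=\infty.$$

*The norms $\|w_*\|$, $\|x^+-x_0\|$, and $\|y-F(x_0)\|$ can be taken arbitrarily small.*

*Proof.* We may assume $\phi\le1$. Let $Au_j=2^{-j/2}u_j$ and $H=A^2$. The sequence $\varphi_j=\phi(4^{-j})$ is not square summable. So there is a $\pi\in\ell^2$ with $\pi_j\ge2^{1-j}$ and $\sum_j\pi_j\varphi_j=\infty$. Replace $\pi_j$ by zero for $j\le J_0$, where $J_0$ is so large that $\|\pi\|$ is as small as desired. Then choose $J_0<J_1<\cdots$ with

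$$\sum_{J_{k-1}<j\le J_k}\pi_j\varphi_j\ge k.\tag{6.5}$$

The idea is to direct all perturbations into the single coordinate $J_k$ while the iteration works through the $k$th block.

*Construction.* Fix a small $\alpha>0$ with $2\alpha\le\omega$ and $4C_S\alpha\le\mu$. Start with $w_0=\pi$ and $\Sigma_0=0$. Given $w_n$ and $\Sigma_n$, put $d_n=\|Hw_n\|$, and let $J(n)$ be the smallest $J_k$ with $\Sigma_n\le2^{J_k-1}$. Define

$$\hat b_n=c_n\big(Hw_n-\alpha\,d_n\phi(d_n)\,u_{J(n)}\big),$$

where $c_n\in[2/3,2]$ is chosen so that $\|\hat b_n\|=d_n$. Then

$$\|\hat b_n-Hw_n\|\le2\alpha\,d_n\phi(d_n).\tag{6.6}$$

Run the inner iteration for $(A,\hat b_n)$ with tolerance $\mu$. By (S1) it stops, say with the function $g$. Set

$$w_{n+1}=w_n-g(H)\hat b_n,\qquad t_n=c_ng(0),\qquad\Sigma_{n+1}=\Sigma_n+t_n.$$

By (6.6), $d_{n+1}\le(\mu+2\alpha)d_n\le\eta d_n$.

Suppose that $\Sigma_n\le2^{j-1}$. By (S2), in each step $i<n$ we have $t_i/2\le c_ig(2^{-j})\le t_i$. Moreover, $\prod_{i<n}(1-2^{-j}t_i)\ge1/2$. Solving the recursion for the $j$th coordinate gives

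$$\langle w_n,u_j\rangle\ge\frac{\pi_j}2+\frac\alpha4\sum_{i<n,\ J(i)=j}t_id_i\phi(d_i).\tag{6.7}$$

For $j>J_0$ this implies

$$d_n\ge2^{-j-1}\pi_j\ge4^{-j},\qquad d_n\phi(d_n)\ge2^{-j-1}\pi_j\varphi_j.\tag{6.8}$$

In particular $d_n>0$, so the construction never breaks down. Since $d_n\to0$, (6.8) also shows that $\Sigma_n\to\infty$.

*The sequence $t_nd_n$ is unbounded.* Suppose that $t_nd_n\le M$ for all $n$. Let $n_k$ be the last $n$ with $\Sigma_n\le2^{J_k-1}$. The intervals $[\Sigma_n,\Sigma_{n+1}[$ with $n_{k-1}\le n\le n_k$ cover the intervals $]2^{j-2},2^{j-1}]$ with $J_{k-1}<j\le J_k$. Wherever two such intervals meet, (6.8) applies. Integrating and using (6.5), we get

$$\sum_{n=n_{k-1}}^{n_k}t_nd_n\phi(d_n)\ge k/8.$$

For $n_{k-1}<n<n_k$ we have $J(n)=J_k$. The two end terms of the sum are at most $M$ each. Hence (6.7) yields

$$\frac\alpha4\Big(\frac k8-2M\Big)\le\langle w_{n_k},u_{J_k}\rangle\le2^{J_k}d_{n_k}\le2\,\Sigma_{n_k+1}\,d_{n_k}\le\frac{2M}{1-\eta}.$$

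This is impossible for large $k$.

*Conclusion.* Put $x_n=-Aw_n$. By (S3) and (6.6),

$$\mu d_n\le C_S\big(2\alpha d_n+(2/t_n)^{1/2}\|x_n\|\big).$$

Thus $\|x_n\|^2/d_n\ge c'\,t_nd_n$ with a fixed $c'>0$, and this quotient is unbounded.

By (5.1) there are unitary operators $I+D_n$ mapping $\hat b_n$ to $Hw_n$, with $\|D_n\|\le2\alpha\phi(d_n)$. Apply Lemma 5.1 with $V_n=I$, $\varepsilon=1/4$, and $\varrho=(1-\eta)/3$. Condition (5.2) follows from $d_{n+1}\le\eta d_n$. The monotonicity assumptions on $\phi$ give $\phi(d_n)\min\{1,h/d_n\}\le\phi(h)$. So, if $\alpha$ was chosen small enough in terms of $\eta$ and $\omega$, the resulting $F$ satisfies (2.1) and, by (5.3), also (6.1).

Take $x^+=0$ and $y^\delta=0$. By unitary invariance the $x_n$ are the iterates of `REGINN`. For $\delta=d_n/R$ we have $N(\delta)=n$, which completes the proof. □

For example, let $\phi(h)=|\log h|^{-a}$ near zero, with $a>0$. Then the rate $\sqrt\delta$ is locally guaranteed for the cg-method exactly when $a>1/2$.

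## 7. Concluding remarks

Under the uniform hypotheses (2.1) on which the analysis in [15] rests, the estimate (1.5) has the correct form at $\kappa=1$. For small $\eta$ its constant can be lowered to any value above $\Lambda_*(\tau)$ and to none below. Since $\log\Lambda_*(\tau)\sim1/(2\tau^2)$ for large $\tau$, the loss per Newton step is quadratic in the ratio of linearization error to tolerance. The same quadratic dependence explains the square in (6.2).

The constant $\Lambda_*$ describes the limit $\eta\to0$; we have not determined the exact worst-case exponent for a fixed $\eta$. Also, our examples are constructed operators on $\ell^2$. They show what the hypotheses can guarantee, but not that the loss occurs in any particular application.

## Appendix A. Proof of Lemma 3.3

The bound on $(I-P)w'$ follows from $\|Hw'\|\le2\theta$. For the other bound, replace $H,b,\xi,w$ by $MH/\theta$, $b/\theta$, $\xi/\theta$, $w/M$. This replaces $z$ by $z/M$, so we may assume $M=\theta=1$. Let $G=(I+sH)^{-1}$ and $P^\perp=I-P$. All constants in $\mathrm O(\cdot)$ depend only on $\tau$.

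Since $\|Gw\|\le1$, we have $\langle Gb,v\rangle\le U(1/t+1/\tau)$. Lemma 3.1 gives

$$1\le\|v\|\le(1+3/t)(1/t+1/\tau).$$

As $\tau>1$, it follows that $t=\mathrm O(1)$. We take $s$ so small that $st\le1$.

Put $\alpha_0=\|P\xi\|$ and $\alpha_1=\|P^\perp\xi\|$. We have $\|Pw\|\le(1+s^2)\|PGw\|$, so (3.2) and (3.6) give

$$\|Pw'\|\le\|PGw\|+t\alpha_0+s^2.\tag{A.1}$$

With $g=\tau/(\tau^2-1)$ we claim that

$$t\alpha_0\le g\,\|P^\perp Gw\|+\mathrm O(\sqrt s).\tag{A.2}$$

This is trivial if $t\le\sqrt s$. We therefore assume $s/t\le\sqrt s$.

On $[0,s]$ we have $1-st\le p\le\psi\le1$. Also $\|Pb-P\xi\|=\|HPw\|\le2s$. Thus $\|Pr\|\le\|Pv\|\le\|Pb\|$, and each of these three numbers is $\alpha_0+\mathrm O(s)$. Define

$$V_\perp=\|P^\perp v\|,\qquad U_\perp=\big(U^2-\|Pr\|^2\big)^{1/2}.$$

Then $U_\perp\ge t\|Hv\|$ and

$$U_\perp\ge V_\perp\ge\sqrt{1-\alpha_0^2}-\mathrm O(s).$$

Because $\alpha_0\le1/\tau$, the right-hand side is bounded away from zero for small $s$. Next,

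$$\begin{aligned}\tfrac12\big(U^2+\|v\|^2\big)&\ge U_\perp V_\perp+\alpha_0^2-\mathrm O(s),\\ \langle Gb,v\rangle&\le\|Pb\|^2+\|P^\perp Gw\|\,\|Hv\|+\alpha_1V_\perp\\&\le\alpha_0^2+\mathrm O(s)+U_\perp\big(\|P^\perp Gw\|/t+\alpha_1\big).\end{aligned}$$

Insert both estimates into (3.3), cancel $\alpha_0^2$, and multiply by $t/U_\perp$. The result is

$$t\Big(\sqrt{1-\alpha_0^2}-\alpha_1\Big)\le\|P^\perp Gw\|+\mathrm O(\sqrt s).\tag{A.3}$$

The matrix $\begin{pmatrix}1&1/g\\0&1\end{pmatrix}$ has determinant $1$ and squared Frobenius norm $\tau^2+\tau^{-2}$. Its operator norm is therefore $\tau$. Since $\alpha_1^2+\alpha_0^2\le\tau^{-2}$, we obtain $(\alpha_1+\alpha_0/g)^2+\alpha_0^2\le1$, that is,

$$\alpha_0\le g\Big(\sqrt{1-\alpha_0^2}-\alpha_1\Big).$$

Together with (A.3) this proves (A.2).

Finally, (A.1), (A.2), and the Cauchy–Schwarz inequality give

$$\|Pw'\|\le\sqrt{1+g^2}\,\|Gw\|+\mathrm O(\sqrt s)\le\Lambda_*(\tau)+\mathrm O(\sqrt s).$$

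This is at most $\Lambda$ for small $s$. □

## Appendix B. Proof of Lemma 5.1

Choose a smooth $\chi:[0,\infty[\,\to[0,1]$ that equals $1$ near zero, vanishes on $[\varepsilon\varrho,\infty[$, and satisfies $|h\chi'(h)|\le\varepsilon$. The usual logarithmic cutoff has these properties.

The map $k_n(u)=\chi(\|u\|/d_n)D_nu$ is smooth on $Y$, and

$$\|k_n(u)\|\le\varepsilon\varrho\gamma_nd_n,\qquad\|k_n'(u)-\chi(\|u\|/d_n)D_n\|\le\varepsilon\gamma_n,\qquad\|k_n''(u)\|\le C\gamma_n/d_n.\tag{B.1}$$

Put $F_n(x)=k_n(B_n(x-x_n))$. Then $F_n'(x)=T_n(x)A$ with $T_n(x)=k_n'(B_n(x-x_n))V_n$. Since $0\le\chi\le1$, (B.1) gives

$$\|T_n(x)\|\le(1+\varepsilon)\gamma_n,\qquad\|T_n(x)-T_n(\tilde x)\|\le(1+2\varepsilon)\gamma_n.\tag{B.2}$$

Both $F_n$ and $T_n$ vanish outside $\Omega_n$, and these sets are disjoint by (5.2). Define

$$F(x)=Ax+\sum_nF_n(x),\qquad T(x)=\sum_nT_n(x).$$

As $\|F_n'\|\le2\gamma_n\|B_n\|\to0$, the series of derivatives converges uniformly. Thus $F$ is $C^1$ with $F'(x)=(I+T(x))A$. The prescribed values at $0$ and at $x_n$ follow from $0\notin\Omega_n$ and $D_nV_n=D_n$.

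The linearization error $E(x,\tilde x)$ is the sum of the linearization errors of the $F_n$. By (B.2) and integration along the segment, each of these has norm at most $(1+2\varepsilon)\gamma\|A(x-\tilde x)\|$. The $n$th error vanishes unless $x$ or $\tilde x$ lies in $\Omega_n$, so at most two are nonzero.

If two are nonzero, then $x\in\Omega_n$ and $\tilde x\in\Omega_k$ with $n\ne k$. The $n$th error is then just $F_n(x)$. By (B.1) and (5.2) its norm is at most $\varepsilon\gamma\|A(x-\tilde x)\|$. In every case, therefore,

$$\|E(x,\tilde x)\|\le(1+3\varepsilon)\gamma\,\|A(x-\tilde x)\|.$$

Since $\varepsilon\le1/4$, we also have

$$\|F(x)-F(\tilde x)\|\ge\|F'(\tilde x)(x-\tilde x)\|-\|E(x,\tilde x)\|\ge(1-3\gamma)\|A(x-\tilde x)\|.$$

This proves the second line of (2.1).

For the first line take $Q(x,\tilde x)=(I+T(x))(I+T(\tilde x))^{-1}$. Then

$$\|I-Q(x,\tilde x)\|\le\frac{\|T(x)-T(\tilde x)\|}{1-(1+\varepsilon)\gamma}\le\frac{2(1+\varepsilon)\gamma}{1-3\gamma}\le2\omega.$$

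At most two indices contribute to $T(x)-T(\tilde x)$ and to $F'(x)-F'(\tilde x)$. Hence (5.3) and (5.4) follow from (B.2) and the bound on $k_n''$ in (B.1). □

## REFERENCES

[1] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer Academic, Dordrecht, 1996.

[2] D. C.-L. Fong and M. A. Saunders, *CG versus MINRES: An empirical comparison*, SQU J. Sci., 17 (2012), pp. 44–62.

[3] M. Hanke, *Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems*, Numer. Funct. Anal. Optim., 18 (1997), pp. 971–993.

[4] M. Hanke, *The regularizing Levenberg–Marquardt scheme is of optimal order*, J. Integral Equations Appl., 22 (2010), pp. 259–283.

[5] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.

[6] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

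[7] B. Hofmann, *Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators*, Math. Methods Appl. Sci., 29 (2006), pp. 351–371.

[8] L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001, 2024.

[9] Q. Jin, *On the order optimality of the regularization via inexact Newton iterations*, Numer. Math., 121 (2012), pp. 237–260.

[10] A. Lechleiter and A. Rieder, *Towards a general convergence theory for inexact Newton regularizations*, Numer. Math., 114 (2010), pp. 521–548.

[11] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986), pp. 7–16.

[12] R. Plato, *Über die Diskretisierung und Regularisierung schlecht gestellter Probleme*, Ph.D. thesis, Technische Universität Berlin, 1990.

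[13] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems, 15 (1999), pp. 309–327.

[14] A. Rieder, *On convergence rates of inexact Newton regularizations*, Numer. Math., 88 (2001), pp. 347–365.

[15] A. Rieder, *Inexact Newton regularization using conjugate gradients as inner iteration*, SIAM J. Numer. Anal., 43 (2005), pp. 604–622.
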